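\documentclass[11pt]{article}
\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\usepackage{booktabs}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}

\title{Cross-Fitting Winners:\\ Why Evidence Adds Across Folds Instead of Multiplying}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Cross-fitting removes the winner's curse by letting each fold of an experiment evaluate the arm chosen by the other folds. The resulting evaluations are dependent, and we determine how dependent they can be with any number of arms. With two folds, the largest probability over all selection rules that the held-out $p$-values fall below $x$ and $y$ is asymptotic to $(1/x+1/y)^{-1}$ as the levels shrink. At a common level $p$ it lies between $p/(2-p)$ and $p/2+3p^2/2$, for every sample size. This gives a nearly sharp finite-sample test. It also determines the slope at zero of the value of Levine's two-player hat problem, previously known to lie between $1/2$ and $1-1/e$. With three or more folds, the same harmonic law holds for rules that score each arm on its own data, and fails for general rules. For Gaussian arms, the largest correlation between two folds is exactly $9/(8\pi)$. Two-fold cross-fitting therefore always cuts the mean squared error of sample splitting by at least $32\%$, yet its worst-case tail probability is asymptotically between $0.79$ and $1$ times that of sample splitting.
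\end{abstract}
\textbf{Keywords}: A/B Testing, Winner's Curse, Cross-Fitting, Combining $p$-Values, Levine's Hat Problem

\section{Introduction}

An experimenter who tests many treatments has to choose an arm and say how good it is. Using the same observations for both tasks overstates the winner \citep{andrews}. Sample splitting avoids the problem by choosing on one fold and evaluating on another. Cross-fitting rotates the roles of the folds, so that every observation is used for evaluation once.

\citet{berman} compare the available corrections and find that cross-fitting controls bias best when the arms are close, as they are on the A/B testing platform that they study. They also find that its confidence intervals under-cover. For two tied Gaussian arms, they trace this to a correlation of $1/\pi$ between the fold estimates. Their calculation leaves the experimenter's question open: with many arms and an arbitrary selection rule, how much evidence do the folds contain together?

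In this paper, we answer that question in the worst case. Suppose that two folds report held-out $p$-values $P_1$ and $P_2$. If the folds were independent, the probability that $P_1\le x$ and $P_2\le y$ would be $xy$. If nothing were known about their dependence, it could be $\min(x,y)$. We show that under cross-fitting its largest value satisfies
\begin{equation}\label{eq:law}
\frac{1}{\sup\Pr(P_1\le x,\ P_2\le y)}\ \sim\ \frac1x+\frac1y\qquad\text{as }x,y\to0 .
\end{equation}
The supremum is over all numbers of arms and all selection rules. If evidence is measured by the reciprocal of a $p$-value, then it adds across folds. Two folds that are each significant at $1\%$ are worth about $0.5\%$ together, where independence would give $0.01\%$.

We make three contributions. First, we prove the harmonic law \eqref{eq:law} and find its scope (Theorem~\ref{thm:law}). It holds with any number of folds for rules that score each arm on its own data. It holds for all rules if and only if there are two folds. The main step shows that no way of pooling information across arms makes two folds more dependent in the tail than a simple ranking does (Theorem~\ref{thm:reduction}).

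Second, we prove bounds that hold at every significance level (Theorem~\ref{thm:finite}). They give a finite-sample test whose cutoff cannot be raised by much. They also settle a question in combinatorics, because the worst case of cross-fitting turns out to be Levine's hat problem (Corollary~\ref{cor:levine}).

Third, we apply the analysis to the cross-fitted estimator with Gaussian arms. The correlation $1/\pi$ is the worst case for two arms, and $9/(8\pi)$ is the worst case for three or more (Theorem~\ref{thm:mse}). Correcting the variance by these amounts does not restore coverage. At small error levels, a valid interval of fixed width must be essentially as wide as the interval from one held-out fold (Theorem~\ref{thm:coverage}).

\section{Related literature}

Our results connect three lines of work. The first studies data splitting and cross-validation. Splitting to protect a test from selection goes back at least to \citet{cox}, and \citet{zhao} use both directions of a split with a Bonferroni correction. \citet{blum} show that averaging over folds is never worse in mean squared error (MSE) than holding out one fold. \citet{bayle} obtain normal limits for stable learners, a condition that selection among tied arms violates. \citet{nachum} analyze the covariance between folds for unstable classifiers. Two recent preprints (arXiv:2612.41595 and arXiv:2612.42377) give sharp variance bounds over general learners and losses, where the inflation can equal the number of folds. We use the independence of the arms in an experiment, which lowers the worst-case variance and lets us determine the joint tail.

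The second line combines dependent $p$-values \citep{ruschendorf,vovk}. Under arbitrary dependence, the larger of two $p$-values cannot be discounted at all, and their geometric mean has to be doubled. We show that cross-fitting saves a factor of two on each at small levels.

The third line concerns Levine's hat problem. Each player wears a stack of hats, each white independently with probability $p$. She sees only the other players' stacks and points to one of her own hats. The team wins if all the chosen hats are white. For two players, \citet{buhler} give a strategy with value $p/(2-p)$, improve on it at higher order in $p$, and prove upper bounds. Their results place the slope of the optimal value in $[1/2,\,1-1/e]$ at $p=0$ and in $[1+1/e,\,3/2]$ at $p=1$, assuming that the slopes exist.\footnote{See Remark 4.2 in the early version of that paper by Kariv, van Alten and Yeroshkin.} To our knowledge these were the best bounds. \citet{heilmantamuz} study fair hats through first-order Fourier coefficients, and our identity \eqref{eq:bilinear} is the general form of their starting point. \citet{alon} study many players. Our lower bounds adapt known strategies: pointing to the first white hat, and Winkler's modular-sum strategy. The upper bounds are our contribution.

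We also borrow several tools. The bound on the expected maximum of independent variables in Step 2 of Lemma~\ref{lem:max} is classical for identical distributions \citep{hartley}; see \citet{viakhirev} for recent work on such bounds. Step 3 in the proof of Theorem~\ref{thm:reduction} establishes an approximate form of the feasibility condition for auctions of \citet{border}. The upper bound in Theorem~\ref{thm:mse} rests on the propeller inequality. It was conjectured by \citet{khot} and recently proved in all dimensions \citep{openai,heilman}.

\section{Decision making scenarios with cross-fitting}

Two vignettes show where the dependence between folds matters.

\paragraph{Vignette 1: Many challengers and a known champion}
The mean of the current default is known from long use. The experimenter tests many challengers, picks one on each half of the data, and tests it against the default on the other half. Both tests are significant, and she wants to know how often that happens by chance.

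\paragraph{Vignette 2: Forecasting the winner}
The experimenter will deploy one of the fold winners and reports the average of their held-out means. She needs to know how accurate this forecast is and how wide an interval to put around it.

\subsection{Defining the evidence in the folds}

There are $K$ arms and $V\ge2$ folds. Let $D_{vk}$ be the data on arm $k$ in fold $v$. We assume that the $D_{vk}$ are independent, and we do not restrict their distributions or sample sizes. Let $U_{vk}$ be a $p$-value computed from $D_{vk}$ at the true parameter, so that it is uniform on $[0,1]$.\footnote{If a $p$-value is only conservative, we can add an independent random number to $D_{vk}$ and construct a uniform variable that never exceeds it. Our upper bounds on the probability of small $p$-values therefore still apply.}

A \emph{selection rule} chooses, for each fold $v$, an arm $\hat k_v$ that is a function of the data outside fold $v$. The function may differ across folds. Randomized rules are covered by conditioning on the randomization. The \emph{held-out $p$-values}
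\[
P_v=U_{v\hat k_v},\qquad v=1,\dots,V,
\]
are each uniform.

An \emph{index rule} gives arm $k$ a score that depends only on its own training data $(D_{wk})_{w\ne v}$, and selects the highest score. Ties go to the lowest label, and the scoring function may depend on $v$ and $k$. The \emph{plug-in rule}, which scores by the training mean, is an index rule. So is ranking by a lower confidence bound. A rule that fits a model across arms generally is not.

For levels $x=(x_1,\dots,x_V)\in(0,1)^V$, define
\[
H(x)=\sup\ \Pr(P_1\le x_1,\dots,P_V\le x_V),
\]
where the supremum is over all $K$, all data distributions and all selection rules. Let $H^{\mathrm{ind}}(x)$ be the supremum over index rules. Table~\ref{tab:preview} previews our results for two folds.

\begin{table}[ht]
\centering
\caption{Two Folds under Three Kinds of Dependence}\label{tab:preview}
\vspace{0.5em}
\begin{tabular}{lccc}
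\toprule
 & Independent & Cross-fitted & Arbitrary\\
\midrule
$\Pr(\max(P_1,P_2)\le p)$ & $p^2$ & $p/2$ & $p$\\
$\Pr(\sqrt{P_1P_2}\le p)$ & $2p^2\log(1/p)$ & between $0.79p$ and $p$ & $2p$\\
Correlation of Gaussian errors & $0$ & $9/(8\pi)$ & $1$\\
\bottomrule
\end{tabular}

\vspace{0.5em}
\footnotesize Note: The last two columns are worst cases. Probabilities are given to leading order as $p\to0$.
\end{table}

\section{Families of selection rules}

\subsection{The harmonic law}

Define $h(x)$ by adding the odds against each level:
\begin{equation}\label{eq:h}
\frac{1-h(x)}{h(x)}=\sum_{v=1}^V\frac{1-x_v}{x_v}.
\end{equation}
For small levels $h(x)\sim(\sum_v1/x_v)^{-1}$, and for two folds $h(p,p)=p/(2-p)$.

\begin{theorem}[Harmonic law]\label{thm:law}
Order the folds so that $x_1$ is the smallest level.
\begin{enumerate}
\item[(a)] For $V=2$, $H(x)/h(x)\to1$ as $\max(x_1,x_2)\to0$.
\item[(b)] For every $V$ and every $x$,
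\[
h(x)\le H^{\mathrm{ind}}(x)\le h(x)+3x_1(x_2+\dots+x_V).
\]
In particular, $H^{\mathrm{ind}}(x)/h(x)\to1$ as $\max_vx_v\to0$.
\item[(c)] For every $V\ge3$, $\liminf_{p\to0}H(p,\dots,p)/p$ is strictly larger than $1/V$. It is also at least $1/(2\log(2V))$.
\end{enumerate}
\end{theorem}

The lower bound explains the form of the law. Let each fold select the first arm that is significant in all of its training folds, and consider the first arm that fails in at most one fold. If it fails in none, then every fold selects it and every held-out test rejects. Failing in fold $v$ alone is $(1-x_v)/x_v$ times as likely as failing in none. Summing these odds gives \eqref{eq:h}.

The difficulty lies in the upper bound of part (a). A general rule can respond to a lucky arm by selecting a different one, or can combine weak signals from many arms. Part (c) shows that such coordination raises the leading term once there are three folds. The next result shows that it cannot do so with two.

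\subsection{Index rules are least favorable}

Fix an integer $L$ and a matrix $(\kappa_{\ell m})\in[0,1]^{L\times L}$. For $\eps\le1/(2L)$, let $I_\ell=((\ell-1)\eps,\ell\eps]$. Define a test $\kappa_\eps$ that equals $\kappa_{\ell m}$ on $I_\ell\times I_m$ and vanishes outside $(0,L\eps]^2$. Its rejection probability is at most $L\eps$.

\begin{theorem}[Reduction to index rules]\label{thm:reduction}
For every two-fold experiment and selection rule, there is an experiment with $K^2$ arms and an index rule, with selections $\hat k_v^*$ and held-out $p$-values $P_v^*$, such that
\[
\E\,\kappa_\eps(P_1,P_2)\le \E\big[\kappa_\eps(P_1^*,P_2^*)\,\one\{\hat k_1^*=\hat k_2^*\}\big]+C_L\,\eps^{49/48}.
\]
The constant $C_L$ depends only on $L$.
\end{theorem}

The proof first discards the arms that are selected often, because there are too few of them to matter. For each remaining arm, weak signals contribute little and two strong signals rarely occur together. What is left is a list of separate triggers that compete for one selection. Treating each trigger as an arm produces the index rule.

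\subsection{Bounds at fixed significance levels}

A decision-maker needs a guarantee at the level that she uses. A second argument provides one. For a function $\kappa$ on $[0,1]^2$, let $\|\kappa\|$ be the norm of the integral operator on $L^2[0,1]$ with kernel $\kappa$.

\begin{theorem}[Finite-sample bounds for two folds]\label{thm:finite}
The following hold for every $K$ and every selection rule.
\begin{enumerate}
\item[(a)] For every nonnegative $g\in L^2[0,1]$, with $U$ uniform,
\[
\Cov\big(g(P_1),g(P_2)\big)\le\tfrac12\Var g(U)+\big(\E g(U)\big)^2 .
\]
Moreover, for every $p\in(0,1)$,
\begin{equation}\label{eq:diag}
\frac{p}{2-p}\le H(p,p)\le\frac p2+\frac{3p^2}{2}.
\end{equation}
\item[(b)] For every $\kappa:[0,1]^2\to[0,1]$ that is nonincreasing in each argument,
\[
\E\,\kappa(P_1,P_2)\le\tfrac12\|\kappa\|+\int_0^1\!\!\int_0^1\kappa(u,u')\Big(\log\frac1{uu'}-1\Big)\,du\,du' .
\]
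In particular, with $\lambda=2\log(1/p)$,
\begin{equation}\label{eq:geo}
\Pr\big(\sqrt{P_1P_2}\le p\big)\le p+p^2(\lambda^2+\lambda+1).
\end{equation}
\end{enumerate}
\end{theorem}

The factor $1/2$ comes from a rematch. The winner of one experiment beats the winner of an independent replication half of the time, which limits how much an arm's own luck can influence its selection. A positive-association argument carries this limit over to the influence of any arm's luck on the selection of any other.

Call hat $k$ of player $v$ white when $U_{vk}\le p$. A strategy in Levine's game is then a selection rule, and the team wins when all held-out $p$-values are at most $p$.

\begin{corollary}[Levine's hat problem]\label{cor:levine}
Let $W(p)$ be the optimal winning probability for two players over measurable strategies. Then $p/(2-p)\le W(p)\le p/2+3p^2/2$. The one-sided derivatives at the endpoints exist, and $W'(0)=1/2$ and $W'(1)=3/2$.
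\end{corollary}

\section{Analysis of the cross-fitted estimator}

\subsection{Setup}

Now let outcomes be Gaussian, so that the mean $\bar Y_{vk}$ of arm $k$ in fold $v$ is $N(\mu_k,s^2)$ with $s$ known. The cross-fitted estimator and its target are
\[
\hat\theta_{\mathrm{CF}}=\frac1V\sum_v\bar Y_{v\hat k_v},\qquad
\theta_{\mathrm{CF}}=\frac1V\sum_v\mu_{\hat k_v}.
\]
The target is the value of deploying one of the fold winners at random. The error $WC=\hat\theta_{\mathrm{CF}}-\theta_{\mathrm{CF}}$ is the fold average of the selective winner's curse of \citet{berman}, and it has mean zero. A single held-out fold has MSE $s^2$. Its error exceeds $ts$ with probability $\bar\Phi(t)$, where $\bar\Phi$ is the standard normal upper tail.

\subsection{Results}

\begin{theorem}[Mean squared error]\label{thm:mse}
Let $\rho_2=1/\pi$, and let $\rho_K=9/(8\pi)$ for $K\ge3$. The maximum of $\E[WC^2]$ over all means and all selection rules is
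\[
\frac{s^2}{V}\big(1+(V-1)\rho_K\big).
\]
For $V=2$ and $K\in\{2,3\}$, the plug-in rule attains it when the arms are tied.
\end{theorem}

Thus the example of \citet{berman} is the worst case for two arms. A three-way tie is slightly worse, and no larger experiment is worse than that. With two folds the MSE never exceeds $0.68s^2$.

Coverage behaves differently. Let $T_V(t)$ be the supremum of $\Pr(WC\ge ts)$ over all $K$, all means and all selection rules.

\begin{theorem}[Coverage]\label{thm:coverage}
With two folds,
\[
0.79\le\liminf_{t\to\infty}\frac{T_2(t)}{\bar\Phi(t)}\le\limsup_{t\to\infty}\frac{T_2(t)}{\bar\Phi(t)}\le1 .
\]
For each $V$ there is a $c_V>0$ such that $c_Vt^{2-V}\bar\Phi(t)\le T_V(t)\le V\bar\Phi(t)$ for all large $t$. Both lower bounds hold for the plug-in rule with tied arms.
\end{theorem}

The two theorems differ because the folds seldom agree when many arms are tied. Agreement is too rare to add much variance. When the folds do agree, however, the cross-fitted estimate is the full-sample mean of a lucky arm, with no correction at all.

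Consider an interval with nominal error rate $\alpha$ that multiplies the usual variance $s^2/V$ by a constant $C$. By Theorem~\ref{thm:coverage}, its worst-case error rate is $\alpha^{C/V+o(1)}$ as $\alpha\to0$. No multiplier below $V$ is valid at all levels. With two folds, the multiplier $C=2$ gives an error rate of at most $(1+o(1))\alpha$.

\subsection{Scenario-based recommendations}

\begin{itemize}
\item In Vignette 1, let $m$ be the larger of the two held-out $p$-values against the champion. Reject when $m(1+3m)/2\le\alpha$. The probability of rejecting while neither selected arm beats the champion is at most $\alpha$. This follows from \eqref{eq:diag}, taking $U_{vk}$ to be an auxiliary uniform variable for the arms that do beat the champion. Table~\ref{tab:cutoffs} reports the cutoffs.
\item In Vignette 2, the cross-fitted forecast has lower MSE than the sample-split forecast. With many arms, an interval around it should keep the sample-splitting standard error $s$. Our guarantee for that interval is asymptotic in $\alpha$, since the remainder in \eqref{eq:geo} is not negligible at conventional levels.
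\end{itemize}

\begin{table}[ht]
\centering
\caption{Cutoffs for the Larger of Two Held-Out $p$-Values}\label{tab:cutoffs}
\vspace{0.5em}
\begin{tabular}{ccccc}
\toprule
$\alpha$ & Valid cutoff & Invalid above & Cutoff $\sqrt\alpha$ & Worst-case size of $\sqrt\alpha$\\
\midrule
$0.05$ & $0.0805$ & $0.0953$ & $0.224$ & $\ge0.125$\\
$0.01$ & $0.0189$ & $0.0199$ & $0.100$ & $\ge0.052$\\
$0.001$ & $0.001988$ & $0.001999$ & $0.032$ & $\ge0.016$\\
\bottomrule
\end{tabular}

\vspace{0.5em}
\footnotesize Note: Entries follow from \eqref{eq:diag}. The cutoff $\sqrt\alpha$ would be exact for independent folds.
\end{table}

\section{Conclusion}

What cross-fitting gains over sample splitting depends on the decision-maker's objective. For point estimation with Gaussian arms, the gain is a fixed fraction of the MSE however many arms there are. For inference, the worst case follows a harmonic law: a second fold that is significant at the same small level halves the $p$-value.

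Our upper bounds require independent arms, so they do not cover comparisons with a shared noisy control. We have located the tail constant in Theorem~\ref{thm:coverage} only between $0.79$ and $1$. For unrestricted rules with $V\ge3$ folds, we know only that $H(p,\dots,p)/p$ is asymptotically between the bounds of Theorem~\ref{thm:law}(c) and $1/2$. Whether this constant vanishes as $V$ grows is the small-$p$ analogue of Levine's many-player conjecture, which we do not resolve.

\newpage
\appendix
\part*{Supplementary Materials}

\section{Finite-sample bounds for two folds}\label{app:finite}

Write $U_i=U_{1i}$ and $U'_j=U_{2j}$. Let $a=\hat k_2$, a function of fold 1, and $b=\hat k_1$, a function of fold 2. Then $P_1=U_b$ and $P_2=U'_a$. Put $A_j=\Pr(a=j)$ and $B_i=\Pr(b=i)$. Summing over the values of $(b,a)$ and using the independence of the folds gives
\begin{equation}\label{eq:bilinear}
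\E[g_1(P_1)g_2(P_2)]=\sum_{i,j}\E[g_1(U_i)\one\{a=j\}]\;\E[g_2(U'_j)\one\{b=i\}]
\end{equation}
for $g_1,g_2\in L^2[0,1]$. We write $z^+=\max(z,0)$.

\subsection{A maximal inequality}

\begin{lemma}\label{lem:max}
Let $Y_1,\dots,Y_K$ be coordinatewise nondecreasing functions of the same finite family of independent real random variables. If each $Y_j$ has mean zero and finite variance, then
\[
\E\max_jY_j\le\Big(\tfrac12\sum_j\Var Y_j\Big)^{1/2}.
\]
\end{lemma}

\begin{proof}
\textbf{Step 1: Reduction to independent variables.}
The inequality of \citet{harris} states that decreasing events in independent real variables are positively correlated. Applying it repeatedly gives $\Pr(\max_jY_j\le t)\ge\prod_j\Pr(Y_j\le t)$ for every $t$. Replacing the $Y_j$ by independent variables with the same marginals can therefore only increase the expected maximum. We assume from now on that they are independent.

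\textbf{Step 2: The rematch.}
Attach an independent uniform tie-breaker $\omega_j$ to each $Y_j$, and order the pairs $\tilde Y_j=(Y_j,\omega_j)$ lexicographically. Let $J$ be the index of the largest pair, and let $q_j=\Pr(J=j\mid\tilde Y_j)$. Since $\E Y_j=0$,
\[
\E\max_jY_j=\sum_j\Cov(Y_j,q_j)\le\Big(\sum_j\Var Y_j\Big)^{1/2}\Big(\sum_j\Var q_j\Big)^{1/2}.
\]
Take an independent copy $(\tilde Y'_j)$ of the whole family, with winner $J'$. Then
\[
\sum_j\E q_j^2=\sum_j\E[\one\{J=j\}q_j]=\Pr\big(\tilde Y_J>\tilde Y'_l\text{ for all }l\ne J\big).
\]
On this event, either $\tilde Y_J>\tilde Y'_{J'}$ or $J'=J$. The first alternative has probability $1/2$ by symmetry. The second has probability $\sum_j(\E q_j)^2$. Hence $\sum_j\Var q_j\le1/2$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:finite}(a)}

Let $\bar g=\E g(U)$ and $\sigma^2=\Var g(U)$, and put
\[
M_{ij}=\E[(g(U_i)-\bar g)\one\{a=j\}],\qquad N_{ij}=\E[(g(U'_j)-\bar g)\one\{b=i\}].
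\]
By \eqref{eq:bilinear}, the covariance equals $\sum_{i,j}M_{ij}N_{ij}$. Since $g\ge0$, we have $M_{ij}\ge-\bar gA_j$ and $N_{ij}\ge-\bar gB_i$. A product is positive only when its factors have the same sign, so
\begin{equation}\label{eq:signs}
\sum_{i,j}M_{ij}N_{ij}\le\sum_{i,j}M_{ij}^+N_{ij}^++\bar g^2\sum_{i,j}A_jB_i=\sum_{i,j}M_{ij}^+N_{ij}^++\bar g^2 .
\end{equation}

Let $w=\sum_{i,j}(M_{ij}^+)^2$ and $Y_j=\sum_iM_{ij}^+(g(U_i)-\bar g)$. The $Y_j$ are nondecreasing in the independent variables $g(U_i)$. They satisfy $\E Y_a=w$ and $\sum_j\Var Y_j=\sigma^2w$. Lemma~\ref{lem:max} gives $w\le(\sigma^2w/2)^{1/2}$, so $w\le\sigma^2/2$. The same bound holds for $N^+$. The Cauchy--Schwarz inequality in \eqref{eq:signs} now proves the covariance bound.

Taking $g(u)=\one\{u\le p\}$ yields
\[
\Pr(P_1\le p,\ P_2\le p)\le p^2+\tfrac12p(1-p)+p^2=\tfrac12p+\tfrac32p^2 .
\]
The lower bound in \eqref{eq:diag} is Step 1 of Appendix~\ref{app:index}. \qed

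\subsection{Proof of Theorem~\ref{thm:finite}(b)}

Let $f_{ij}(u)=\Pr(a=j\mid U_i=u)$ and $g_{ij}(u)=\Pr(b=i\mid U'_j=u)$. By \eqref{eq:bilinear}, $(P_1,P_2)$ has density $\sum_{i,j}f_{ij}(u)g_{ij}(u')$. Writing $\kappa$ also for the integral operator, we have $\E\kappa(P_1,P_2)=\sum_{i,j}\langle f_{ij},\kappa g_{ij}\rangle$.

\textbf{Step 1: Monotone projections.}
For $f:[0,1]\to[0,1]$, let $f^*$ be the derivative of the least concave majorant of $z\mapsto\int_0^zf$. This is the $L^2$ projection of $f$ onto the cone of nonincreasing functions \citep{robertson}. It takes values in $[0,1]$ and has the same integral as $f$. As a projection onto a cone, it satisfies $\langle f,f^*\rangle=\|f^*\|_2^2$, and $\langle f,\psi\rangle\le\langle f^*,\psi\rangle$ for every nonincreasing $\psi\in L^2$.

Both $\kappa$ and its adjoint map nonnegative functions to nonincreasing functions. Therefore
\[
\langle f_{ij},\kappa g_{ij}\rangle\le\langle f_{ij}^*,\kappa g_{ij}\rangle\le\langle f_{ij}^*,\kappa g_{ij}^*\rangle .
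\]
Put $\phi_{ij}=f_{ij}^*-A_j$ and $\psi_{ij}=g_{ij}^*-B_i$, which have mean zero. Expanding the last inner product gives
\begin{equation}\label{eq:expand}
\E\kappa(P_1,P_2)\le\sum_{i,j}\langle\phi_{ij},\kappa\psi_{ij}\rangle+\sum_{i,j}B_i\langle f_{ij}^*,\kappa1\rangle+\sum_{i,j}A_j\langle1,\kappa g_{ij}^*\rangle-\langle1,\kappa1\rangle .
\end{equation}

\textbf{Step 2: The main term.}
The variables $Y_j=\sum_i\phi_{ij}(U_i)$ are nondecreasing in the $-U_i$. With $w=\sum_{i,j}\|\phi_{ij}\|_2^2$, we have $\E Y_a=\sum_{i,j}\langle f_{ij},\phi_{ij}\rangle=w$ and $\sum_j\Var Y_j=w$. Lemma~\ref{lem:max} gives $w\le1/2$, and likewise $\sum_{i,j}\|\psi_{ij}\|_2^2\le1/2$. The first sum in \eqref{eq:expand} is thus at most $\|\kappa\|/2$.

\textbf{Step 3: The remaining terms.}
The function $z\mapsto\int_0^1f_{ij}(u)\min(1,z/u)\,du$ is concave and majorizes $\int_0^zf_{ij}$. Since $\sum_jf_{ij}=1$,
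\[
\int_0^z\sum_jf_{ij}^*(u)\,du\le\int_0^1\min(1,z/u)\,du=\int_0^z\log(1/u)\,du .
\]
The function $\kappa1$ is nonnegative and nonincreasing, so it is a mixture of indicators of intervals $[0,z]$. Hence the second sum in \eqref{eq:expand} is at most $\iint\kappa(u,u')\log(1/u)\,du\,du'$. The third sum is handled symmetrically, which proves the general bound.

\textbf{Step 4: The geometric mean.}
Take $\kappa(u,u')=\one\{uu'\le p^2\}$. This kernel is symmetric, and $\int_0^1\kappa(u,u')(u')^{-1/2}du'\le2p\,u^{-1/2}$. Schur's test gives $\|\kappa\|\le2p$. A product of two independent uniforms has density $\log(1/r)$, so the integral term equals
\[
\int_0^{p^2}\log(1/r)\big(\log(1/r)-1\big)\,dr=p^2(\lambda^2+\lambda+1).
\]
This proves \eqref{eq:geo}. \qed

\subsection{Proof of Corollary~\ref{cor:levine}}

A measurable strategy on infinite stacks agrees, outside an event of arbitrarily small probability, with one that inspects and points to only finitely many hats. The latter is a selection rule, so $W(p)\le H(p,p)$. The rule that gives the lower bound in \eqref{eq:diag} uses only the colors. This proves both bounds, and hence $W'(0)=1/2$.

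Under any strategy, each player points to a white hat with probability $p$. Thus $\Pr(\text{both white})=2p-1+\Pr(\text{neither white})$. Optimizing gives the known duality $W(p)=2p-1+W(1-p)$, from which $W'(1)=3/2$. \qed

\section{The harmonic law}

\subsection{Index rules: proof of Theorem~\ref{thm:law}(b)}\label{app:index}

Say that arm $k$ \emph{passes} fold $v$ if $U_{vk}\le x_v$. Put
\[
\Pi=\prod_vx_v,\qquad o_v=\frac{1-x_v}{x_v},\qquad \Omega=1+\sum_vo_v=\frac1{h(x)} .
\]
An arm passes every fold with probability $\Pi$, and fails exactly fold $v$ with probability $\Pi o_v$.

\textbf{Step 1: The lower bound.}
For fold $v$, give an arm score $1$ if it passes all the other folds, and score $0$ otherwise. As $K\to\infty$, some arm fails at most one fold with probability tending to one. The first such arm passes every fold with conditional probability $1/\Omega$. In that case every fold selects it. Hence $H^{\mathrm{ind}}(x)\ge h(x)$.

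\textbf{Step 2: All folds select the same arm.}
Take any index rule. Let $\nu_{vl}$ be the law of the score of arm $l$ for fold $v$, given that it passes all folds other than $v$. This score does not use fold $v$. Its law is therefore $\nu_{vl}$ both given that arm $l$ passes every fold and given that it fails exactly fold $v$.

Condition on the data of an arm $k$ that passes every fold. For $l\ne k$, let $r_{vl}$ be the probability under $\nu_{vl}$ that $l$ outranks $k$ for fold $v$. Put $\gamma_v=o_v/\sum_wo_w$. The probability that $l$ outranks $k$ for at least one fold is at least
\[
\Pi\max_vr_{vl}+\Pi\sum_vo_vr_{vl}\ \ge\ \Pi\Omega\sum_v\gamma_vr_{vl}.
\]
Let $\tau=1-e^{-\Pi\Omega}$. By the independence of the arms and two uses of the convexity of the exponential, the conditional probability that every fold selects $k$ is at most
\[
\exp\Big(-\Pi\Omega\sum_v\gamma_v\sum_{l\ne k}r_{vl}\Big)\le\sum_v\gamma_v\prod_{l\ne k}e^{-\Pi\Omega r_{vl}}\le\sum_v\gamma_v\prod_{l\ne k}(1-\tau r_{vl}).
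\]

For fixed $v$, consider a contest that each arm $l$ enters independently with probability $\tau$, with a score drawn from $\nu_{vl}$. Arm $k$ wins it with probability $\tau\,\E\prod_{l\ne k}(1-\tau r_{vl})$, where the expectation is over its score under $\nu_{vk}$. These probabilities sum over $k$ to at most one. It follows that
\[
\Pr(\text{all }\hat k_v\text{ are equal and all }P_v\le x_v)\le\frac\Pi\tau\le\frac1\Omega+\Pi,
\]
where we used $1/(1-e^{-z})\le1+1/z$.

\textbf{Step 3: Two folds select different arms.}
Fix $v\ne1$ and condition on all folds other than $1$ and $v$. Use the notation of Appendix~\ref{app:finite}, with fold $v$ in place of fold 2. Let $d_{ij}=\Pr(a=j\mid U_i\le x_1)$ and $c_{ij}=\Pr(b=i\mid U'_j\le x_v)$.

For $i\ne j$, the event $a=j$ implies that $j$ ranks first among the arms other than $i$. The latter event is independent of the data on arm $i$. Its probability is $A_j+R_{ij}$, where $R_{ij}$ is the probability that $i$ ranks first and $j$ second. Since $\sum_ic_{ij}=1$ and $\sum_{i\ne j}R_{ij}\le1$,
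\[
\Pr(\hat k_1\ne\hat k_v,\ P_1\le x_1,\ P_v\le x_v)=x_1x_v\sum_{i\ne j}d_{ij}c_{ij}\le x_1x_v\sum_{i\ne j}(A_j+R_{ij})c_{ij}\le2x_1x_v .
\]
Summing over $v$, adding Step 2, and using $\Pi\le x_1x_2$ gives the upper bound. The limit follows because $h(x)\ge x_1/V$. \qed

\subsection{General rules: proof of Theorem~\ref{thm:reduction}}

Put $\delta=\eps^{1/2}$ and $\theta=\eps^{1/16}$. Define
\[
d_{ij\ell}=\Pr(a=j\mid U_i\in I_\ell),\qquad c_{ijm}=\Pr(b=i\mid U'_j\in I_m).
\]
Then $\sum_jd_{ij\ell}=\sum_ic_{ijm}=1$, and \eqref{eq:bilinear} gives
\begin{equation}\label{eq:value}
\E\kappa_\eps(P_1,P_2)=\eps^2\sum_{i,j,\ell,m}\kappa_{\ell m}\,d_{ij\ell}\,c_{ijm}.
\end{equation}

\textbf{Step 1: Remove frequently selected arms.}
At most $1/\delta$ indices $j$ have $A_j>\delta$. Each contributes at most $L^2\eps^2$ to \eqref{eq:value}, because $d_{ij\ell}\le1$ and $\sum_ic_{ijm}=1$. The same holds for indices $i$ with $B_i>\delta$. We discard these terms at a cost of at most $2L^2\eps^{3/2}$.

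Let $\tilde d_{ij\ell}=(d_{ij\ell}-A_j)^+$ and $\tilde c_{ijm}=(c_{ijm}-B_i)^+$. Then
\[
d_{ij\ell}c_{ijm}\le A_jc_{ijm}+B_id_{ij\ell}+\tilde d_{ij\ell}\tilde c_{ijm}.
\]
The first two terms each sum to one over $(i,j)$. We may therefore replace $d$ and $c$ by $\tilde d$ and $\tilde c$ at a cost of at most $2L^2\eps^2$.

\textbf{Step 2: Remove weak signals.}
Fix $j$, $\ell$ and a set $S$ of arms. Let
\[
Y=\sum_{i\in S}\tilde d_{ij\ell}\big(\one\{U_i\in I_\ell\}-\eps\big),\qquad w=\eps\sum_{i\in S}\tilde d_{ij\ell}^{\,2}.
\]
Then $\E[Y\one\{a=j\}]=w$ and $\E Y^2\le w$. The Cauchy--Schwarz inequality gives $w\le A_j$. Taking $S$ to be all arms, and arguing symmetrically for $\tilde c$, we obtain
\begin{equation}\label{eq:bessel}
\eps\sum_i\tilde d_{ij\ell}^{\,2}\le A_j,\qquad\eps\sum_j\tilde c_{ijm}^{\,2}\le B_i .
\end{equation}

Now suppose that $A_j\le\delta$ and take $S=\{i:\tilde d_{ij\ell}\le\theta\}$. By independence, $\E Y^4\le3w^2+\theta^2w$. H\"older's inequality gives $w^4\le A_j^3(3w^2+\theta^2w)$, and hence $w\le A_j(3\delta+\theta^2)^{1/3}$. Sum over $j$, and use the Cauchy--Schwarz inequality with \eqref{eq:bessel}. The remaining terms with $\tilde d_{ij\ell}\le\theta$ contribute at most
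\[
L^2\eps\,(3\delta+\theta^2)^{1/6}\le2L^2\eps^{49/48}.
\]
The terms with $\tilde c_{ijm}\le\theta$ obey the same bound.

For a pair $e=(i,j)$, define
\[
y_{e\ell}=\tilde d_{ij\ell}\,\one\{A_j\le\delta,\ \tilde d_{ij\ell}>\theta\},\qquad
z_{em}=\tilde c_{ijm}\,\one\{B_i\le\delta,\ \tilde c_{ijm}>\theta\}.
\]
We have shown that
\begin{equation}\label{eq:strong}
\E\kappa_\eps(P_1,P_2)\le\eps^2\sum_{e,\ell,m}\kappa_{\ell m}y_{e\ell}z_{em}+8L^2\eps^{49/48}.
\end{equation}

\textbf{Step 3: Strong signals compete for one selection.}
Let $\eta=L^2\eps^{1/4}+2L\eps$. We claim that every set $F$ of indices $(e,\ell)$ satisfies
\begin{equation}\label{eq:border}
\eps\sum_{(e,\ell)\in F}y_{e\ell}\le1-\exp(-\eps|F|)+\eta .
\end{equation}
The right side increases with $|F|$, so we may assume that $y_{e\ell}>0$ on $F$. Let $n_j$ be the number of pairs $(i,\ell)$ with $(i,j,\ell)\in F$. Let $N_j$ be the number of these pairs for which $U_i\in I_\ell$. By \eqref{eq:bessel}, $\eps n_j\le LA_j/\theta^2$, and $n_j=0$ unless $A_j\le\delta$. Since $y_{e\ell}\le d_{ij\ell}$, the left side of \eqref{eq:border} is at most
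\[
\E N_a\le\Pr(\text{some }N_j\ge1)+\sum_j\E[N_j(N_j-1)].
\]
Two distinct events counted by $N_j$ are either independent or disjoint. The last sum is thus at most $\sum_j(\eps n_j)^2\le L^2\delta/\theta^4=L^2\eps^{1/4}$.

Let $r_i\le L$ be the number of distinct levels $\ell$ that appear with $i$ in $F$. Then $\sum_ir_i\le|F|$, and
\[
\Pr(\text{some }N_j\ge1)=1-\prod_i(1-\eps r_i)\le1-\exp\Big(-\frac{\eps|F|}{1-L\eps}\Big)\le\frac{1-\exp(-\eps|F|)}{1-L\eps}.
\]
Since $L\eps\le1/2$, this proves \eqref{eq:border}. The same inequality holds for $z$.

\textbf{Step 4: Construct the index rule.}
Create an experiment with one arm for each pair $e$, and independent uniform $p$-values $U_e$ and $U'_e$ in the two folds. Let $s_{e\ell}=\sum_m\kappa_{\ell m}z_{em}\in[0,L]$. Give arm $e$ the score $s_{e\ell}$ if $U_e\in I_\ell$, and score zero if $U_e>L\eps$. Let $a^*$ be the arm with the highest score, and let $y^*_{e\ell}=\Pr(a^*=e\mid U_e\in I_\ell)$.

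For $t\ge0$, put $F_t=\{(e,\ell):s_{e\ell}>t\}$. The highest score exceeds $t$ with probability at least $1-\exp(-\eps|F_t|)$. Its expectation equals $\eps\sum s_{e\ell}y^*_{e\ell}$. By \eqref{eq:border},
\[
\eps\sum_{e,\ell}s_{e\ell}y_{e\ell}=\int_0^L\eps\sum_{(e,\ell)\in F_t}y_{e\ell}\,dt\le\eps\sum_{e,\ell}s_{e\ell}y^*_{e\ell}+L\eta .
\]
Repeat the construction in the other fold with scores $s'_{em}=\sum_\ell\kappa_{\ell m}y^*_{e\ell}$. This gives a selection $b^*$ and probabilities $z^*_{em}=\Pr(b^*=e\mid U'_e\in I_m)$ such that
\[
\eps^2\sum_{e,\ell,m}\kappa_{\ell m}y_{e\ell}z_{em}\le\eps^2\sum_{e,\ell,m}\kappa_{\ell m}y^*_{e\ell}z^*_{em}+2L\eta\eps .
\]
The first term on the right is $\E[\kappa_\eps(P_1^*,P_2^*)\one\{a^*=b^*\}]$. Together with \eqref{eq:strong}, this proves the theorem. \qed

\subsection{Proof of Theorem~\ref{thm:law}(a)}

Part (b) gives $H\ge h$. For the upper bound, it suffices to consider sequences with $x_2\to0$ and $x_1/x_2\to r\in[0,1]$.

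\textbf{Case 1: $r=0$.} Here $H(x)\le x_1$ and $x_1/h(x)\to1$.

\textbf{Case 2: $r>0$.} Fix $L$, and put $\eps=x_2/L$ and $x_1'=\lceil x_1/\eps\rceil\eps\le x_2$. Apply Theorem~\ref{thm:reduction} to the indicator of $(0,x_1']\times(0,x_2]$, and then apply part (b). This gives
\[
H(x)\le H(x_1',x_2)\le h(x_1',x_2)+o(x_2)\le\frac{x_1'}{x_1}\,h(x)+o(x_2).
\]
Since $h(x)\ge x_1/2$ and $x_1'\le x_1+x_2/L$, we obtain $\limsup H(x)/h(x)\le1+1/(Lr)$. Let $L\to\infty$. \qed

\subsection{Three or more folds: proof of Theorem~\ref{thm:law}(c)}

Label the arms by the elements of a finite abelian group $G$, listed in a fixed order. Let $y_v$ be the label of the first arm with $U_{vk}\le p$, or $0$ if there is none. For $r\in G$, select $\hat k_v=r-\sum_{w\ne v}y_w$. If every fold contains a significant arm and $\sum_wy_w=r$, then $\hat k_v=y_v$ and $P_v\le p$ for all $v$.

Take $G=\mathbb Z_n$ with $n=\lceil\tau/p\rceil$ for a constant $\tau>0$. For the best $r$, the event above has probability at least $(1-(1-p)^n)^V/n$. Hence
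\[
\liminf_{p\to0}H(p,\dots,p)/p\ge(1-e^{-\tau})^V/\tau .
\]
The choice $\tau=\log(2V)$ gives at least $1/(2\log(2V))$, which exceeds $1/V$ for $V\ge5$. For $V=4$, the choice $\tau=2$ gives more than $0.27$.

For $V=3$, take $G=\mathbb Z_2\times\mathbb Z_n$ with $n=\lceil1/p\rceil$, and list $\{0\}\times\mathbb Z_n$ first. As $p\to0$, the first significant arm lies in the first half with probability tending to $1-e^{-1}$, and in the second half with probability tending to $e^{-1}(1-e^{-1})$. The three labels sum to an element of $\{0\}\times\mathbb Z_n$ when zero or two of them lie in the second half. The best $r\in\{0\}\times\mathbb Z_n$ therefore gives a limit inferior of at least $(1-e^{-1})^3(1+3e^{-2})>0.35$. \qed

\section{Gaussian arms}

Let $Z_{vk}=(\bar Y_{vk}-\mu_k)/s$, so that $WC/s=V^{-1}\sum_vZ_{v\hat k_v}$. Each $Z_{v\hat k_v}$ is standard normal.

\subsection{Proof of Theorem~\ref{thm:mse}}

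We use the propeller inequality \citep{openai,heilman}: if $Z$ is a standard Gaussian vector in $\mathbb R^d$ and $S_1,\dots,S_K$ is a measurable partition of $\mathbb R^d$, then
\[
\sum_j\big\|\E[Z\,\one\{Z\in S_j\}]\big\|^2\le\frac9{8\pi}.
\]
For $K=2$ the sum is at most $1/\pi$, because each vector has length at most $\E Z_1^+=(2\pi)^{-1/2}$.

\textbf{Step 1: The upper bound.}
Fix two folds, with standardized errors $Z$ and $Z'$. Condition on the other folds and on all within-arm residuals, which are independent of $(Z,Z')$. The two selections become functions $a(Z)$ and $b(Z')$. As in \eqref{eq:bilinear},
\[
\E[Z_bZ'_a]=\sum_{i,j}\E[Z_i\one\{a=j\}]\;\E[Z'_j\one\{b=i\}].
\]
By the Cauchy--Schwarz and propeller inequalities, this is at most $\rho_K$. Summing over pairs of folds gives the bound.

\textbf{Step 2: Equality.}
Let $n=\min(K,3)$. Take $n$ tied arms labeled by $\mathbb Z_n$, and ignore any others. Let $y_v$ be the arm with the highest mean in fold $v$, and select $\hat k_v=-\sum_{w\ne v}y_w$. The expected maximum of $n$ independent standard normals is $e_2=1/\sqrt\pi$ or $e_3=3/(2\sqrt\pi)$.

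Given $y_1,\dots,y_V$, the folds are independent. With probability $1/n$ we have $\sum_wy_w=0$, and then every $Z_{v\hat k_v}$ has conditional mean $e_n$. Otherwise $\hat k_v\ne y_v$ for every $v$, and every conditional mean is $-e_n/(n-1)$. The covariance of any two folds is therefore
\[
\frac{e_n^2}{n}+\frac{n-1}{n}\cdot\frac{e_n^2}{(n-1)^2}=\frac{e_n^2}{n-1}=\rho_K .
\]
For two folds and the plug-in rule, the same calculation applies with the event $y_1=y_2$ in place of $\sum_wy_w=0$. \qed

\subsection{Proof of Theorem~\ref{thm:coverage}}

\textbf{Step 1: Upper bounds.}
If $WC\ge ts$, then some $Z_{v\hat k_v}\ge t$. Hence $T_V(t)\le V\bar\Phi(t)$. For two folds, take $U_{vk}=\bar\Phi(Z_{vk})$. Since $\bar\Phi$ is decreasing and log-concave, $WC\ge ts$ implies $\sqrt{P_1P_2}\le\bar\Phi(t)$. Then \eqref{eq:geo} gives $T_2(t)\le(1+o(1))\bar\Phi(t)$.

\textbf{Step 2: The lower bound for two folds.}
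Use the plug-in rule with $K=\lfloor1/(2\bar\Phi(t))\rfloor$ tied arms. The folds agree with probability $1/K$, independently of the maxima $M_v=\max_kZ_{vk}$. When they agree, $WC/s=(M_1+M_2)/2$. For each real $z$,
\[
\Pr\big(t(M_v-t)\le z\big)=\big(1-\bar\Phi(t+z/t)\big)^K\to\exp(-e^{-z}/2).
\]
Thus $t(M_v-t)$ converges in distribution to $-\log(2E_v)$, where $E_1$ and $E_2$ are independent standard exponentials. It follows that
\[
\liminf_{t\to\infty}\frac{T_2(t)}{\bar\Phi(t)}\ge2\Pr(4E_1E_2\le1)=2\Big(1-\int_0^\infty e^{-z-1/(4z)}\,dz\Big).
\]
The integral is the modified Bessel function of the second kind of order one, evaluated at $1$, which is $0.6019\ldots$. The bound therefore exceeds $0.79$.

\textbf{Step 3: The lower bound for $V$ folds.}
Let $q=\bar\Phi(t\sqrt{V-1})$, and use the plug-in rule with $K=\lceil1/(2Vq)\rceil$ tied arms. Let $S_k$ be the event that $Z_{vk}\ge t$ for all $v$, while $(V-1)^{-1}\sum_{w\ne v}Z_{wl}<t$ for all $v$ and all $l\ne k$. The events $S_k$ are disjoint. On $S_k$, every fold selects $k$ and $WC\ge ts$. By independence and a union bound,
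\[
\Pr(S_k)\ge\bar\Phi(t)^V\big(1-(K-1)Vq\big)\ge\tfrac12\bar\Phi(t)^V .
\]
Hence $T_V(t)\ge\bar\Phi(t)^V/(4Vq)$. Since $\bar\Phi(t)\sim e^{-t^2/2}/(t\sqrt{2\pi})$, this is at least $c_Vt^{2-V}\bar\Phi(t)$ for large $t$. \qed

\end{document}
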